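\documentclass[10pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\wh}{\widehat}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vla}{\boldsymbol{\lambda}}
\newcommand{\vx}{\overline{\mathbf{x}}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vio}{\mathrm{Vio}}

\begin{document}
\title{On the Time to Fairness of Pick-and-Compare Learning for Combinatorial Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pick-and-compare learning meets per-arm reward requirements in a combinatorial multi-armed bandit while examining only $M$ random super arms per round. Its known guarantees scale with $|\mc S|/M$, where the number $|\mc S|$ of super arms is typically exponential. We ask how long it takes to become fair on a \emph{given} instance. The answer is $1/(Mp)$, where $p$ is the halfspace depth of the requirement vector among the super arms, up to polynomial factors and a polynomially small shift of the requirements. The depth also determines the violation at every earlier time and the long-run reward debt. Our lower bounds on the time and the violation hold for every algorithm that pulls only picked super arms, even with known rewards and unlimited memory. For matroid bases, we show that $1/p$ is within a factor $N^2$ of $|\mc S|e^{-\mc H}$, where $N$ is the number of arms and $\mc H$ is the largest entropy of a fair stationary strategy. The same formula gives the exponent under primary and unit-disk interference. For example, an $m\times m$ switch with sparse requirements at load $\rho$ needs $(m!)^{\rho+o(1)}$ rounds.
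\end{abstract}

\section{Introduction}
In a Combinatorial Multi-Armed Bandit (CMAB) with fairness constraints, a learner pulls one feasible subset of arms (a super arm) per round and owes every arm a minimum average reward. Scheduling interfering wireless links over unknown channels is the standard example. The pessimistic-optimistic algorithm \cite{LLJ,LLSY} handles this problem by solving a maximum-weight problem in each round. Wu, Ji, and Li \cite{WJL} replaced that step with pick-and-compare (PC) \cite{Tas}: their Low-Complexity Fair Learning (LCFL) algorithm compares the current super arm with $M$ random ones. Their bounds on the regret and on the time needed to reach zero fairness violation both carry the factor $|\mc S|/M$. This is the waiting time for one specified super arm. When $50$ of $100$ arms can be pulled, it exceeds $10^{29}/M$, whatever the arms require. We therefore ask: \emph{which requirement vectors are slow for PC, how slow are they, and could any algorithm make better use of the same picks?}

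Prior works do not answer this question. Delay bounds for PC scheduling (e.g., \cite{YPC,LLS}) use the probability that a pick is within a given factor of the maximum weight. In our terms, this is the smallest depth over all requirement vectors of a given load, so it cannot distinguish them. The heavy-traffic result for PC in \cite{JM} keeps the network size fixed. The hardness results in \cite{STT} concern worst-case networks and rest on complexity assumptions. Halfspace depth \cite{Tuk} is known to govern a static problem, namely how many random points are needed before their convex hull contains a given point \cite{DFM,HLO}. This is the closest precedent for our approach. However, LCFL never forms that hull: it stores one super arm, and its weights react to its own choices. Depth has also been compared with large-deviation rates for the cube \cite{DFM} and for continuous log-concave measures \cite{BC,Paf}, whereas we need such a comparison under combinatorial constraints. We obtain the following results.

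$\bullet$ We bound the fairness violation, the reward debt, and the regret of the unmodified LCFL algorithm in terms of depth, with no dependence on $|\mc S|$ (cf. Propositions \ref{prop:upper} and \ref{prop:regret}).

$\bullet$ We prove corresponding lower bounds on every instance (cf. Proposition \ref{prop:lower}). Up to a small shift of the requirements, knowing the rewards and storing all past picks saves at most a polynomial factor in time.

$\bullet$ We evaluate the depth for matroid, primary interference, and unit-disk constraints (cf. Proposition \ref{prop:entropy}). This yields an entropy formula for the zero violation point (cf. Corollary \ref{cor:main}).

$\bullet$ We derive exact exponents in two examples, including the whole violation curve of a switch (cf. Section \ref{sec:cases}).

\emph{Note on Notation}: Products, quotients, inequalities, and positive parts of vectors are component-wise. We identify a set of arms with its indicator vector. Logarithms are natural, and $\|\mb z\|_\mu\triangleq(\sum_n z_n^2/\mu_n)^{1/2}$.

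\section{System Model}
We use the model of \cite{WJL}. There are $N\ge2$ arms and a family $\mc S\subseteq\{0,1\}^N$ of super arms, the largest of which has $S_{\max}$ arms. The reward vectors $\mb X(t)$, $t=0,1,\ldots$, are i.i.d., and $X_n(t)$ is Bernoulli with unknown mean $\mu_n\ge\mu_{\min}>0$. The learner selects $\mb S(t)$ before seeing $\mb X(t)$, and arm $n$ receives $S_n(t)X_n(t)$. Let $\zeta\triangleq\sqrt{N/\mu_{\min}}$.

A vector $\vy\in\mathbb R^N$ of pull rates is \emph{feasible} if $\bE_q[\mb S]\ge\vy$ for some distribution $q$ on $\mc S$. Arm $n$ requires average reward $\lambda_n\ge0$. For real $s$, the pull rates needed for the requirements shifted by $s$ are
\[
\vy^s\triangleq(\vla+s\mb 1)/\vmu .
\]
As in \cite{WJL}, we assume that $\vy^\delta$ is feasible for some $\delta>0$. In particular, $\lambda_n+\delta\le1$. The average pull rates and the cumulative fairness violation are
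\[
\vx(t)\triangleq\frac1t\sum_{\tau=0}^{t-1}\bE[\mb S(\tau)],\qquad
\Vio(t)\triangleq t\,\big\|(\vla-\vmu\vx(t))^+\big\|_\mu .
\]
The \emph{zero violation point} $t_0$ is the least $t\ge1$ from which $\Vio$ stays zero. It does not depend on the choice of norm. An algorithm is \emph{long-term fair} if $\Vio(t)/t\to0$. The \emph{reward debts} are the virtual queue-lengths
\begin{equation}\label{eq:Q}
Q_n(t+1)=\big(Q_n(t)+\lambda_n+\epsilon-S_n(t)X_n(t)\big)^+,\qquad Q_n(0)=0,
\end{equation}
where $\epsilon\in[0,\delta]$ is a parameter.

\section{Algorithms and Depth}
In round $t$, a set $\mc R_M(t)$ of $M$ super arms is picked uniformly at random, independently of the rewards and of the past. Let $H_n(t)$ and $\overline\mu_n(t)$ be the number of pulls and the sample mean of arm $n$ before round $t$. Its Upper Confidence Bound (UCB) estimate is
\[
w_n(t)\triangleq\min\{\overline\mu_n(t)+b_n(t),1\},\qquad b_n(t)\triangleq\sqrt{\frac{3\log t}{2H_n(t)}},
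\]
with $w_n(t)=1$ if $H_n(t)=0$. Given $\eta\ge0$, the \textbf{LCFL} algorithm \cite{WJL} forms the weights $\mb W(t)\triangleq\mb Q(t)+\eta\mb w(t)$. It pulls a super arm $\wh{\mb S}(t)$ that maximizes $\ip{\mb W(t)}{\mb S}$ over $\mc R_M(t)\cup\{\wh{\mb S}(t-1)\}$, or over $\mc R_M(0)$ when $t=0$.

We compare LCFL with a much larger class. An algorithm is \emph{pick-based} if the set that it pulls is always contained in a super arm picked in that round or earlier. It may know $\vmu$ and use unlimited memory and computation. It is \emph{single-memory} if, like LCFL, it always pulls a current pick or its previous super arm. Algorithms that construct new super arms, for instance by solving a matching problem, lie outside this class.

\begin{definition}
Let $\mc A(\vth,\vy)\triangleq\{\mb S\in\mc S:\ip{\vth}{\mb S}\ge\ip{\vth}{\vy}\}$. The \emph{depth} of $\vy\in\mathbb R^N$ is
\[
p(\vy)\triangleq\min_{\vth\ge\mb 0}\frac{|\mc A(\vth,\vy)|}{|\mc S|}.
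\]
\end{definition}

This is Tukey's depth restricted to nonnegative directions, and it is non-increasing in $\vy$. By the separation theorem, $p(\vy)\ge1/|\mc S|$ if $\vy$ is feasible and $p(\vy)=0$ otherwise. Moreover, $p(\vy^+)=p(\vy)$. Indeed, $\mc A(\vth,\vy^+)\supseteq\mc A(\vth',\vy)$, where $\vth'$ is $\vth$ with the coordinates where $y_n<0$ set to zero.

For $u\ge1$, the vectors $\vy\ge\mb 0$ with $p(\vy)\ge1/u$ form a compact convex set containing $\mb 0$, since each $\vth$ imposes one closed linear constraint. The distance of the requirements from this set is
\[
d(u)\triangleq\min\big\{\|(\vla-\vmu\vy)^+\|_\mu:\ \vy\ge\mb 0,\ p(\vy)\ge1/u\big\}.
\]

\section{Performance Analysis}
We first bound the performance of LCFL in terms of depth. We then prove lower bounds, and finally evaluate the depth.

The analysis in \cite{WJL} waits until a maximum-weight super arm is picked. We instead fix a feasible target $\vy\ge\mb 0$ and wait for any pick that outweighs $\vy$. Whatever the weights are, the mean wait is at most $K(\vy)$, where we define
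\[
K(\vy)\triangleq1+\frac1{Mp(\vy)},\qquad
B(\vy)\triangleq\zeta^2+2NK(\vy)+12\eta N\big(1+\log K(\vy)\big).
\]
Two lemmas control what is lost while waiting. Both are proved in Appendix \ref{app:lemmas}. We set $\mb Q(-1)=\mb w(-1)=\mb 0$.

\begin{lemma}\label{lem:var}
Over any $k\ge1$ consecutive rounds $t\ge0$, the sum of $\|\mb W(t)-\mb W(t-1)\|_1$ is at most $Nk+5\eta N(1+\log k)$.
\end{lemma}

\begin{lemma}\label{lem:gap}
Let $\vy\ge\mb 0$ be feasible, $K=K(\vy)$, and $g(t)\triangleq\ip{\mb W(t)}{\vy-\wh{\mb S}(t)}^+$. Under the LCFL algorithm:
\begin{enumerate}
\item $g(t)\le NK\xi(t)+5\eta N(\log K+\xi(t))$, where $\xi(t)\ge0$ satisfies $\Pr\{\xi(t)>z\}\le e^{-z}$ for all $z\ge0$;
\item $\sum_{t=0}^{T-1}\bE[g(t)]\le(K-1)\big(NT+5\eta N(1+\log T)\big)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:upper}
[Cumulative Fairness Violations] The LCFL algorithm satisfies the following.
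\begin{enumerate}
\item For every feasible $\vy\ge\mb 0$ and every $t\ge1$,
\[
\Vio(t)/t\le\|(\vla-\vmu\vy)^+\|_\mu+\epsilon\zeta+\sqrt{B(\vy)/t}.
\]
\item If $0<2\epsilon\le\gamma\le\delta$ and $B=B(\vy^\gamma)$, then
\[
\sup_t\bE\|\mb Q(t)\|_\mu\le\frac{8B}{\gamma}\log\frac{128B}{\gamma^2},\qquad
t_0\le\Big\lceil\frac{8B}{\epsilon\gamma}\log\frac{128B}{\gamma^2}\Big\rceil .
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
We analyze the drift of $\|\mb Q(t)\|_\mu$. Part 2) adapts the exponential-moment method of \cite{Haj,LLSY}. The level above which the drift is negative is now random and correlated with the queues, and Lemma \ref{lem:gap} controls its tail. The details are in Appendix \ref{app:upper}.
\end{IEEEproof}

\begin{proposition}\label{prop:regret}
[Cumulative Regret] Under the LCFL algorithm with $\eta>0$, every feasible $\vy\ge\vy^\epsilon$ and every $T\ge1$ satisfy
\[
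T\ip{\vmu}{\vy-\vx(T)}\le2\sqrt{6NS_{\max}T\log T}+\frac{NT}{\eta}\Big(\frac1{\mu_{\min}}+K(\vy)\Big)+5NK(\vy)(1+\log T).
\]
\end{proposition}

The proof is in Appendix \ref{app:regret}. When $\vy$ is the mean of the optimal stationary strategy of \cite{WJL}, the left side is the regret defined there, and $K(\vy)\le1+|\mc S|/M$ always. We next show that the dependence on depth is necessary on every instance.

\begin{proposition}\label{prop:lower}
[Lower Bounds] Let $\gamma\in(0,1]$.
\begin{enumerate}
\item Every pick-based algorithm satisfies $p(\vx(t)-\gamma\mb 1)\ge\gamma/(Mt)$ for all $t\ge1$. Consequently,
\[
\frac{\Vio(t)}t\ge d\Big(\frac{Mt}\gamma\Big)-\gamma\sqrt N,\qquad t_0\ge\frac{\gamma}{Mp(\vy^{-\gamma})}.
\]
\item Suppose that every super arm omits some arm $n$ with $\lambda_n\ge\lambda_*$. Then every long-term fair single-memory algorithm satisfies
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\bE\|\mb Q(t)\|_\mu\ge\frac{\lambda_*\gamma^2}{2Mp(\vy^{-\gamma})}.
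\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Part 1) uses the halfspace union bound from the study of random polytopes \cite{DFM}. In part 2), a fair algorithm must spend a fraction $\gamma$ of its time on super arms that are rarely picked. It must therefore hold each of them for a long time, during which some arm starves. See Appendix \ref{app:lower}.
\end{IEEEproof}

\begin{remark}
The upper and lower bounds match in three respects.

1) \emph{Zero violation point and debt.} Let $\epsilon=\gamma/2$. Apart from factors polynomial in $N,\eta,1/\gamma,1/\mu_{\min}$ (and $1/\lambda_*$ for the debt), the bounds depend on the instance through $1/(Mp(\vy^{\gamma}))$ and $1/(Mp(\vy^{-\gamma}))$. The shift seldom matters. On $s\le\delta$, the function $\log_2(1/p(\vy^s))$ is monotone with values in $[0,N]$. Integrating its increments shows that $p(\vy^{s-\gamma})\le2p(\vy^{s+\gamma})$ for all $s\le\delta-\gamma$ outside a set of measure at most $2\gamma N$.

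2) \emph{Violation at each time.} For $t\ge N/\gamma^2$, take $\vy$ attaining $d(\gamma^2Mt/N)$ in Proposition \ref{prop:upper}. Then LCFL satisfies
\[
d\Big(\frac{Mt}{\gamma}\Big)-\gamma\sqrt N\le\frac{\Vio(t)}t\le d\Big(\frac{\gamma^2Mt}N\Big)+\sqrt2\,\gamma+\epsilon\zeta+O\Big(\sqrt{\frac{\zeta^2+\eta N\log t}{t}}\Big).
\]
The left inequality also binds algorithms designed for that particular $t$, whereas LCFL needs neither $t$ nor the depth.

3) \emph{Reward.} Let $0<2\epsilon\le\delta$. Suppose that some pick-based algorithm has $\vx(T_0)\ge\vy^{3\epsilon}$ and average reward $R_0$ at time $T_0$. Then $\vy=\vx(T_0)-\epsilon\mb 1$ satisfies $\vy\ge\vy^{2\epsilon}$ and $K(\vy)\le2T_0/\epsilon$. By Propositions \ref{prop:upper} and \ref{prop:regret}, LCFL with $\eta=T_0/(\epsilon^2\mu_{\min})$ has zero violation and average reward at least $R_0-5N\epsilon$ for all $T\ge T_0\cdot\mathrm{poly}(N,1/\epsilon,1/\mu_{\min},\log T_0)$.
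\end{remark}

It remains to evaluate the depth. For feasible $\vy$, define
\[
\mc H(\vy)\triangleq\max\Big\{-\sum_{\mb S\in\mc S}q(\mb S)\log q(\mb S):\ \bE_q[\mb S]\ge\vy\Big\}.
\]
This function is concave and non-increasing.

\begin{proposition}\label{prop:entropy}
[Depth and Entropy] Every feasible $\vy$ satisfies $p(\vy)\le e^{\mc H(\vy)}/|\mc S|$. Conversely, a feasible $\vy\ge\mb 0$ satisfies $p(\vy)\ge e^{\mc H(\vy)-\Delta}/|\mc S|$ in each case of Table \ref{tab}. In the last two cases we assume that $(1+\sigma)\vy$ is feasible for some $\sigma\in(0,1]$, and $C\ge1$ is an absolute constant.
\end{proposition}

\begin{table}[h!]
\centering\renewcommand\arraystretch{1.4}
\begin{tabular}{|l|c|}
\hline
Family $\mc S$ & Error $\Delta$\\\hline
Bases of a matroid (e.g., exactly $k$ of $N$ arms) & $2\log N$\\\hline
Matchings of a graph (primary interference), or permutations of a switch & $C\sigma^{-1}S_{\max}^{1/2}\log N$\\\hline
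Independent sets of a unit-disk conflict graph & $C\sigma^{-2}S_{\max}^{2/3}\log N$\\\hline
\end{tabular}
\caption{Accuracy of the entropy formula}\label{tab}
\end{table}

\begin{IEEEproof}
We tilt the uniform distribution until a given halfspace has probability $1/2$, and then show that its boundary must contain many super arms. For matroids, this follows from the spectral gap in \cite{ALOV}. For conflict graphs, we adapt the complementary-pair encoding of \cite{JS}. See Appendix \ref{app:entropy}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
Let $\Lambda\triangleq|\mc S|e^{-\mc H(\vla/\vmu)}$. For any family $\mc S$, every pick-based algorithm has $t_0\ge\delta\Lambda/(2NM)$. Now let $\mc S$ be as in Table \ref{tab}, with $(1+\sigma)\vy^\delta$ feasible in the last two cases. If $\eta,1/\delta,1/\mu_{\min}\le N^{O(1)}$, then LCFL with $\epsilon=\delta/(2N)$ has
\[
\log t_0=\log(1+\Lambda/M)\pm O(\Delta).
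\]
If also $M\le\Lambda$ and $1/\lambda_*\le N^{O(1)}$, the same estimate holds with $t_0$ replaced by the lower or upper long-run average of $\bE\|\mb Q(t)\|_\mu$.
\end{corollary}
\begin{IEEEproof}
Let $\gamma=\delta/N$ and $f(s)=\mc H(\vy^s)$. On $s\le\delta$, the function $f$ is concave and non-increasing, with values in $[0,N\log2]$. Hence $f(-\gamma)-f(0)\le f(0)-f(\gamma)\le\log2$. Proposition \ref{prop:entropy} gives $1/p(\vy^{-\gamma})\ge\Lambda/2$ and $1/p(\vy^\gamma)\le2e^\Delta\Lambda$. Insert these into Propositions \ref{prop:upper} and \ref{prop:lower}, using $t_0\ge1$ and $\log K(\vy^\gamma)\le N$.
\end{IEEEproof}

\begin{remark}
The entropy formula needs some structure. Let the conflict graph be a star, and let $\vy$ be $1/2$ at the center and $0$ elsewhere. Only one super arm contains the center, so $p(\vy)=1/|\mc S|$, although $e^{\mc H(\vy)}\ge2^{(N-1)/2}$. Propositions \ref{prop:upper}--\ref{prop:lower} apply to such families as well.
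\end{remark}

\section{Case Studies}\label{sec:cases}
We evaluate two examples analytically. In both, $M$ and $\eta$ are at most polynomial in $N$, $\mu_{\min}$ is a constant, and $\epsilon=\delta/(2N)$.

\subsection{Pulling Half of the Arms}
Let $N=2k$, and let $\mc S$ consist of all $k$-subsets. Fix $\rho\in(1/2,1)$. Suppose that $\lambda_n/\mu_n$ equals $\rho$ for $k$ of the arms and $(1-\rho)/2$ for the others, so that $\delta$ can be a constant. Let $h$ be the binary entropy function.

Under a fair distribution, the two groups have average pull rates $\rho'\ge\rho$ and $1-\rho'$. Its entropy is thus at most $Nh(\rho')\le Nh(\rho)$. Conversely, pulling $\lceil\rho k\rceil$ random arms from the first group and the rest from the second is fair for large $k$. This strategy has entropy $2\log\binom{k}{\lceil\rho k\rceil}=Nh(\rho)-O(\log N)$. Therefore,
\[
t_0=e^{N(\log2-h(\rho))}N^{\pm O(1)}.
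\]
For $\rho=0.6$, this grows like $(1.0203\ldots)^N$, while the bound in \cite{WJL} grows like $2^N$. At $N=100$, we have $|\mc S|>10^{29}$ but $\Lambda\le\binom{100}{50}/\binom{50}{30}^2<46$.

\subsection{Input-Queued Switch}
Let $\mc S$ be the $m\times m$ permutation matrices, let all $\mu_n$ equal $\mu$, and let $\vla/\vmu=\rho\mb P$, where $\mb P$ is doubly stochastic and $\rho\in(0,1)$ is fixed. We can take $\delta=\mu(1-\rho)/(2m)$ and $\sigma=(1-\rho)/2$.

Suppose first that $\mb P$ is uniform. If $\|\vth\|_1=1$, the weight of a random permutation lies in $[0,1]$ and has mean $1/m$, whereas $\ip{\vth}{\vy^\delta}=(1+\rho)/(2m)$. Hence $p(\vy^\delta)\ge(1-\rho)/(2m)$, and $t_0$ is polynomial in $m$.

Now let $\mb P$ be the average of $r\ge2$ disjoint permutation matrices, with $r$ fixed. Then $\lambda_*=\mu\rho/r$. If a feasible $\vy\ge\mb 0$ has total mass $\beta m$ on the support of $\mb P$, summing the entropies of the rows gives
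\begin{equation}\label{eq:switch}
\mc H(\vy)\le m\log(2r)+(1-\beta)m\log m.
\end{equation}
Conversely, choose one of the $r$ permutations at random, keep $\lceil\beta m\rceil$ random edges of it, and complete them uniformly. This shows that $\mc H(\beta\mb P)\ge\log\big((m-\lceil\beta m\rceil)!\big)$. By Corollary \ref{cor:main}, the zero violation point and the long-run debt of LCFL are both
\[
(m!)^{\rho+o(1)}.
\]
Thus two requirement vectors with the same load can take polynomial and factorial time.

Moreover, at time $t=\lceil(m!)^\beta\rceil$ with $0<\beta<\rho$, LCFL has
\[
\Vio(t)=\big(1-\beta/\rho+o(1)\big)\,t\|\vla\|_\mu,
\]
and no pick-based algorithm has a smaller leading constant. For the upper bound, apply Proposition \ref{prop:upper} to $\vy=\beta'\mb P$ with any fixed $\beta'\in(0,\beta)$. Proposition \ref{prop:entropy} gives $B(\vy)\le(m!)^{\beta'+o(1)}=o(t)$, and we let $\beta'\uparrow\beta$. For the lower bound, take $\gamma=1/N$ in Proposition \ref{prop:lower}. By \eqref{eq:switch} and Proposition \ref{prop:entropy}, any $\vy\ge\mb 0$ of depth at least $\gamma/(Mt)$ has mass at most $(\beta+o(1))m$ on the support of $\mb P$. The Cauchy--Schwarz inequality over these $rm$ entries gives $d(Mt/\gamma)\ge(\rho-\beta-o(1))\sqrt{\mu m/r}$, while $\|\vla\|_\mu=\rho\sqrt{\mu m/r}$.

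\section{Conclusion}
We determined how long PC learning takes to become fair on a given instance, up to polynomial factors and a small shift of the requirements. The governing quantity is the halfspace depth of the requirement vector, which reduces to an entropy under common scheduling constraints. At this accuracy, LCFL uses its picks as well as any algorithm can. A substantial speedup must therefore change how the candidate super arms are generated.

\appendices
\section{Proofs of Lemmas \ref{lem:var} and \ref{lem:gap}}\label{app:lemmas}
\emph{Lemma \ref{lem:var}.} We claim that for all $t\ge0$,
\begin{equation}\label{eq:w}
|w_n(t)-w_n(t-1)|\le\frac3{t+1}+\frac{2s}{H_n(t)},
\end{equation}
where $s\in\{0,1\}$ indicates a pull of arm $n$ in round $t-1$, and the last term is $0$ if $s=0$. Since $w_n\in[0,1]$, this is clear if $t\le2$ or $H_n(t-1)=0$.

Otherwise, write $w_n=\min\{\overline\mu_n+\min\{b_n,1\},1\}$. The sample mean changes by at most $s/H_n(t)$. The map $x\mapsto\min\{e^x,1\}$ is $1$-Lipschitz, so $\min\{b_n,1\}$ changes by at most
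\[
|\log b_n(t)-\log b_n(t-1)|\le\frac1{2(t-1)\log(t-1)}+\frac{s}{2H_n(t-1)}\le\frac3{t+1}+\frac s{H_n(t)}.
\]
This proves \eqref{eq:w}. Over $k$ rounds, the nonzero terms of each kind have distinct positive integer denominators, so \eqref{eq:w} sums to at most $5(1+\log k)$. Each $Q_n$ changes by at most $1$ per round, and the lemma follows.

\emph{Lemma \ref{lem:gap}.} Call round $t$ \emph{bad} if no pick lies in $\mc A(\mb W(t),\vy)$. The vector $\mb W(t)\ge\mb 0$ is determined before the picks of round $t$. Given the past, the round is therefore bad with probability at most
\[
(1-p(\vy))^M\le\frac1{1+Mp(\vy)}=1-\frac1K .
\]
If the round is not bad, then $g(t)=0$. In every round, the compare step and $|y_n-\wh S_n|\le1$ give
\begin{equation}\label{eq:g}
g(t)\le g(t-1)+\|\mb W(t)-\mb W(t-1)\|_1,\qquad g(-1)\triangleq0.
\end{equation}

Let $k(t)\in\{0,\ldots,t+1\}$ be the number of consecutive bad rounds ending at $t$, and let $\xi(t)=k(t)/K$. Then $\Pr\{k(t)\ge j\}\le e^{-j/K}$ for integers $j\geq 0$, which gives the tail bound on $\xi(t)$. If $k(t)=0$, then $g(t)=0$. Otherwise, \eqref{eq:g} and Lemma \ref{lem:var} give $g(t)\le Nk(t)+5\eta N(1+\log k(t))$. Part 1) follows from $1+\log k(t)\le\log K+\xi(t)$.

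The right side of \eqref{eq:g} is also determined before the picks of round $t$. Hence
\[
\bE[g(t)]\le(1-1/K)\big(\bE[g(t-1)]+\bE\|\mb W(t)-\mb W(t-1)\|_1\big).
\]
Summing over $t<T$, rearranging, and applying Lemma \ref{lem:var} proves part 2).

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
Let $V(t)\triangleq\|\mb Q(t)\|_\mu$, and let $\bE_t$ condition on everything up to and including the choice of $\wh{\mb S}(t)$. By \eqref{eq:Q}, we have $|V(t+1)-V(t)|\le\zeta$ and
\begin{equation}\label{eq:drift0}
\bE_t[V^2(t+1)]\le V^2(t)+\zeta^2+2\ip{\mb Q(t)}{\vy^\epsilon-\wh{\mb S}(t)}.
\end{equation}
Fix a feasible $\vy\ge\mb 0$ and write $B=B(\vy)$. Since $\ip{\mb Q(t)}{\vy-\wh{\mb S}(t)}\le g(t)+\eta N$,
\begin{equation}\label{eq:drift}
\bE_t[V^2(t+1)]\le V^2(t)+2\ip{\mb Q(t)}{\vy^\epsilon-\vy}+G(t),\qquad G(t)\triangleq\zeta^2+2\eta N+2g(t).
\end{equation}
Lemma \ref{lem:gap} gives $\bE[G(t)]\le B$ and $G(t)\le B(1+\xi(t))$. Dropping the positive part in \eqref{eq:Q} and summing also gives
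\begin{equation}\label{eq:vio}
t\big(\vla-\vmu\vx(t)\big)\le\bE[\mb Q(t)]-\epsilon t\mb 1 .
\end{equation}

\emph{Part 1).} Let $D\triangleq\|(\vla-\vmu\vy)^+\|_\mu+\epsilon\zeta$. By the Cauchy--Schwarz inequality, $\ip{\mb Q(t)}{\vy^\epsilon-\vy}\le DV(t)$. Thus $v(t)\triangleq(\bE[V^2(t)])^{1/2}$ satisfies
\[
v^2(t+1)\le v^2(t)+2Dv(t)+B,\qquad v(0)=0.
\]
Induction gives $v(t)\le Dt+\sqrt{Bt}$. By \eqref{eq:vio} and Jensen's inequality, $\Vio(t)\le v(t)$.

\emph{Part 2).} Take $\vy=\vy^\gamma$. Since $\epsilon\le\gamma/2$ and $\sum_nQ_n(t)/\mu_n\ge V(t)$, inequality \eqref{eq:drift} gives
\[
\bE_t[V^2(t+1)]\le V^2(t)-\gamma V(t)+G(t).
\]
Let $\alpha\triangleq\gamma/(8B)$. As $1\le\zeta\le\zeta^2\le B$, we have $\alpha\zeta\le1/8$ and $\alpha\zeta^2\le\gamma/8$. We distinguish two events, both determined under $\bE_t$.

If $V(t)\ge2G(t)/\gamma$, then $\bE_t[V^2(t+1)]\le(V(t)-\gamma/4)^2$, so $\bE_t[V(t+1)]\le V(t)-\gamma/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
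\[
\bE_t[e^{\alpha V(t+1)}]\le e^{\alpha V(t)}\big(1-\alpha\gamma/4+\alpha^2\zeta^2\big)\le e^{\alpha V(t)}(1-\alpha\gamma/8).
\]
If $V(t)<2G(t)/\gamma$, then $\alpha V(t+1)\le1/8+(1+\xi(t))/4$. Moreover, $\bE[e^{3/8+\xi(t)/4}]\le\frac43e^{3/8}<2$. Combining the two events,
\[
\bE[e^{\alpha V(t+1)}]\le(1-\alpha\gamma/8)\,\bE[e^{\alpha V(t)}]+2.
\]
Since $V(0)=0$, it follows that $\bE[e^{\alpha V(t)}]\le16/(\alpha\gamma)=128B/\gamma^2$ for all $t$. Jensen's inequality gives the bound on $\bE[V(t)]$. The bound on $t_0$ follows from \eqref{eq:vio} and $Q_n(t)\le V(t)$.

\section{Proof of Proposition \ref{prop:regret}}\label{app:regret}
Since $\vy\ge\vy^\epsilon$, the inner product in \eqref{eq:drift0} is at most $g(t)-\eta\ip{\mb w(t)}{\vy-\wh{\mb S}(t)}$. Summing \eqref{eq:drift0} and applying Lemma \ref{lem:gap} with $K=K(\vy)$, we obtain
\begin{equation}\label{eq:reg}
\sum_{t<T}\bE\ip{\mb w(t)}{\vy-\wh{\mb S}(t)}\le\frac{\zeta^2T}{2\eta}+(K-1)\Big(\frac{NT}\eta+5N(1+\log T)\Big).
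\end{equation}

It remains to add the terms $(\mu_n-w_n(t))(y_n-\wh S_n(t))$, each of which is at most $1$. We use the standard UCB argument \cite{ACF}. The rounds with $H_n(t)=0$ contribute at most $1$ per arm. For $t\ge1$, Hoeffding's inequality and a union bound over the value of $H_n(t)$ give
\[
\Pr\{H_n(t)\ge1,\ |\overline\mu_n(t)-\mu_n|>b_n(t)\}\le2/t^2 .
\]
These events contribute at most $\pi^2/3$ per arm in expectation. In all other rounds, $0\le w_n(t)-\mu_n\le2b_n(t)$, so the term is at most $2b_n(t)\wh S_n(t)$. Such terms sum to at most
\[
\sqrt{6\log T}\sum_{n=1}^N\sum_{j=1}^{H_n(T)}j^{-1/2}\le2\sqrt{6\log T}\sum_{n=1}^N\sqrt{H_n(T)}\le2\sqrt{6NS_{\max}T\log T}.
\]
Adding these contributions to \eqref{eq:reg} and using $1+\pi^2/3\le5$ completes the proof.

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\emph{Part 1).} Take $\vth\ge\mb 0$ with $\|\vth\|_1=1$. Let $a=\ip{\vth}{\vx(t)}-\gamma$ and $\mc A=\mc A(\vth,\vx(t)-\gamma\mb 1)$. If $a\le0$, then $\mc A=\mc S$. Suppose that $a>0$. Some pick in the first $t$ rounds lies in $\mc A$ with probability at most $Mt|\mc A|/|\mc S|$. If none does, every pulled set has $\vth$-weight below $a$. The weight never exceeds $1$, so
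\[
a+\gamma=\ip{\vth}{\vx(t)}\le a+Mt|\mc A|/|\mc S|.
\]
In both cases $|\mc A|/|\mc S|\ge\gamma/(Mt)$, which is the first claim.

Hence $\vy=(\vx(t)-\gamma\mb 1)^+$ has depth at least $\gamma/(Mt)$. We also have $(\vla-\vmu\vy)^+\le(\vla-\vmu\vx(t))^++\gamma\vmu$ and $\|\vmu\|_\mu\le\sqrt N$. This gives the bound on $\Vio(t)$. If $\Vio(t)=0$, then $\vx(t)-\gamma\mb 1\ge\vy^{-\gamma}$, so $p(\vy^{-\gamma})\ge\gamma/(Mt)$. This gives the bound on $t_0$.

\emph{Part 2).} Let $\vth$ attain $p(\vy^{-\gamma})$, with $\|\vth\|_1=1$. Put $\mc A=\mc A(\vth,\vy^{-\gamma})$ and $a=\ip{\vth}{\vy^{-\gamma}}\le\ip{\vth}{\vy^0}-\gamma$. Let $F$ be the number of rounds $t<T$ with $\mb S(t)\in\mc A$. If $a\le0$, then $F=T$. Otherwise, $\ip{\vth}{\vx(T)}\le a+\bE[F]/T$. In either case, long-term fairness gives $\liminf_T\bE[F]/T\ge\gamma$.

Split these $F$ rounds into maximal intervals on which $\mb S(t)$ is constant, with lengths $\ell_1,\ldots,\ell_J$. Each interval starts with a current pick in $\mc A$, so $\bE[J]\le MTp(\vy^{-\gamma})$. After the $j$th round of an interval, some omitted arm has debt at least $j\lambda_*$. Therefore,
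\[
\sum_{t=1}^T\bE\|\mb Q(t)\|_\mu\ge\frac{\lambda_*}2\,\bE\Big[\sum_{i=1}^J\ell_i^2\Big]\ge\frac{\lambda_*(\bE[F])^2}{2MTp(\vy^{-\gamma})},
\]
where the last step uses $F\le(J\sum_i\ell_i^2)^{1/2}$ and the Cauchy--Schwarz inequality. Dividing by $T$ completes the proof.

\section{Proof of Proposition \ref{prop:entropy}}\label{app:entropy}
Write $\theta(\mb S)=\ip{\vth}{\mb S}$ and $Z(\vth)=\sum_{\mb S\in\mc S}e^{\theta(\mb S)}$. The minimax theorem and the Gibbs variational principle give
\begin{equation}\label{eq:dual}
e^{\mc H(\vy)}=\inf_{\vth\ge\mb 0}Z(\vth)e^{-\ip{\vth}{\vy}}.
\end{equation}
Since $|\mc A(\vth,\vy)|\le Z(\vth)e^{-\ip{\vth}{\vy}}$, the upper bound on $p(\vy)$ follows.

For the lower bounds, fix $\vth\ge\mb 0$ and a feasible $\mb z\ge\mb 0$, and let $\mc A=\mc A(\vth,\mb z)$. We will prove \eqref{eq:matroid} and \eqref{eq:split} below. Both are immediate if $|\mc A|\ge|\mc S|/2$, because $|\mc S|\ge e^{\mc H(\mb z)}$. Assume that $|\mc A|<|\mc S|/2$.

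Let $\pi(\mb S)=e^{\theta(\mb S)}/Z(\vth)$. Scaling $\vth$ by a positive factor leaves $\mc A$ unchanged. Since $\mb z$ is feasible, $\mc A$ contains all maximizers of $\theta(\cdot)$. Hence $\pi(\mc A)$ moves continuously from $|\mc A|/|\mc S|$ to $1$ as the factor goes from $0$ to $\infty$. We scale so that $\pi(\mc A)=1/2$, and write $Z=Z(\vth)$ and $a=\ip{\vth}{\mb z}>0$. By \eqref{eq:dual}, $Ze^{-a}\ge e^{\mc H(\mb z)}$.

\subsection{Matroid Bases}
Let $k$ be the rank. Consider the chain $P$ that drops a uniform element of the current base and then moves to a base containing the remaining elements, chosen with probability proportional to $\pi$. The basis generating polynomial of a matroid is strongly log-concave on the positive orthant \cite{AOV}, so the same holds for that of $\pi$. For a $k$-homogeneous strongly log-concave $\pi$, the chain $P$ is reversible and has spectral gap at least $1/k$ \cite[Theorem 1.1]{ALOV}. Applying this to the indicator of $\mc A$ gives
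\[
\frac14=\pi(\mc A)\big(1-\pi(\mc A)\big)\le k\sum_{\mb S\in\mc A,\ \mb S'\notin\mc A}\pi(\mb S)P(\mb S,\mb S').
\]
There are at most $|\mc A|k(N-k)\le|\mc A|N^2/4$ nonzero terms, and each satisfies
\[
k\,\pi(\mb S)P(\mb S,\mb S')=\frac{\pi(\mb S)\pi(\mb S')}{\sum_{\mb U\supseteq\mb S\cap\mb S'}\pi(\mb U)}\le\pi(\mb S')\le\frac{e^a}Z .
\]
Hence
\begin{equation}\label{eq:matroid}
|\mc A(\vth,\mb z)|\ge e^{\mc H(\mb z)}/N^2 .
\end{equation}
Taking $\mb z=\vy$ proves the first case of Table \ref{tab}.

\subsection{Conflict Graphs}
Let $\mc S$ be the independent sets of a graph on the arms, and let $0<\kappa\le1/6$. Call $\mc S$ \emph{$(\kappa,c)$-splittable} if for all $\mb S,\mb S'\in\mc S$ there is a random set $\mb D\subseteq\mb S\setminus\mb S'$ with two properties. First, each arm lies in $\mb D$ with probability at most $\kappa$. Second, the subgraph induced by $(\mb S\triangle\mb S')\setminus\mb D$ has components of at most $c$ arms. We claim that in this case
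\begin{equation}\label{eq:split}
\big|\mc A(\vth,(1-3\kappa)\mb z)\big|\ge\frac{e^{\mc H(\mb z)}}{4(N+1)^{1+c+3\kappa S_{\max}}}.
\end{equation}

Denote the set on the left by $\mc A'$, and take $\mb S\notin\mc A$ and $\mb S'\in\mc A$. Since $\theta(\mb S)<a$, Markov's inequality lets us fix an outcome $\mb D$ with $\theta(\mb D)\le3\kappa a$ and $|\mb D|\le3\kappa S_{\max}$. List the components of $(\mb S\triangle\mb S')\setminus\mb D$ as $\mb C_1,\ldots,\mb C_L$, in order of their smallest arms. Define
\[
\mb U_j=(\mb S\setminus\mb D)\,\triangle\,(\mb C_1\cup\cdots\cup\mb C_j),\qquad
\mb U_j'=\mb S'\,\triangle\,(\mb C_1\cup\cdots\cup\mb C_j).
\]
Both sets are independent, because each consists of $\mb S\cap\mb S'$ and one side of every component. We have $\theta(\mb U_0)+\theta(\mb D)=\theta(\mb S)<a$ and $\mb U_L=\mb S'$. So we can fix $j<L$ with
\[
\theta(\mb U_j)+\theta(\mb D)<a\le\theta(\mb U_{j+1})+\theta(\mb D).
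\]
The second inequality gives $\mb U_{j+1}\in\mc A'$. The first gives
\[
\theta(\mb S)+\theta(\mb S')=\theta(\mb U_j)+\theta(\mb D)+\theta(\mb U'_j)<a+\theta(\mb U_j').
\]

The tuple $(\mb U_{j+1},\mb C_{j+1},\mb D,j,\mb U_j')$ determines $(\mb S,\mb S')$. Indeed, its first two entries give $\mb U_j$. The set $\mb U_j\triangle\mb U_j'$ then gives all the components in order, and undoing the first $j$ flips gives $\mb S\setminus\mb D$ and $\mb S'$. There are at most $(N+1)^x$ sets of at most $x$ arms. Summing over tuples, we get
\[
\frac{Z^2}4=\sum_{\mb S\notin\mc A,\ \mb S'\in\mc A}e^{\theta(\mb S)+\theta(\mb S')}\le|\mc A'|\,(N+1)^{1+c+3\kappa S_{\max}}\,e^aZ,
\]
which proves \eqref{eq:split}.

Now take $\tau\in(0,1]$, $\kappa=\sigma\tau/6$, and $\mb z=(1+6\kappa)\vy=(1-\tau)\vy+\tau(1+\sigma)\vy$. Then $\mb z$ is feasible and $(1-3\kappa)\mb z\ge\vy$. By concavity,
\[
\mc H(\mb z)\ge(1-\tau)\mc H(\vy)\ge\mc H(\vy)-\tau S_{\max}\log(N+1).
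\]
Hence \eqref{eq:split} gives
\begin{equation}\label{eq:final}
\log|\mc A(\vth,\vy)|\ge\mc H(\vy)-O\big((1+c+\tau S_{\max})\log N\big).
\end{equation}
It remains to bound $c$ for each family.

\emph{Matchings.} The set $\mb S\triangle\mb S'$ consists of alternating paths and cycles. Number the $\mb S$-edges consecutively along each of them. Let $\mb D$ contain those whose number lies in a uniformly random residue class modulo $\ell=\lceil1/\kappa\rceil$. Each remaining component has at most $2\ell$ edges of $\mb S$, so $c=4\ell+1$ works. Take $\tau=S_{\max}^{-1/2}$ in \eqref{eq:final}.

\emph{Unit-disk graphs.} Here the arms are points in the plane, and two arms conflict if their distance is at most $1$. Following the shifting technique of \cite{HM}, place a uniformly shifted square grid of side $4/\kappa$. Let $\mb D$ contain the points of $\mb S\setminus\mb S'$ within distance $1$ of a grid line. Each point is included with probability at most $\kappa$. Every conflict in $\mb S\triangle\mb S'$ involves a point of $\mb S\setminus\mb S'$, so each remaining component lies in one cell. By disk packing, $c=O(\kappa^{-2})$. Take $\tau=S_{\max}^{-1/3}$ in \eqref{eq:final}.

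\emph{Permutations.} Enlarge $\mc S$ to all matchings of the complete $m\times m$ bipartite graph. This preserves feasibility and does not decrease $\mc H(\vy)$, so \eqref{eq:final} bounds from below the number of matchings of weight at least $\ip{\vth}{\vy}$. Such a matching with $m-i$ edges extends to $i!$ permutations, none of smaller weight. A permutation contains $\binom mi$ matchings of that size. Passing back to permutations therefore loses a factor of at most
\[
\sum_{i=0}^m\binom mi\frac1{i!}\le\sum_{i\ge0}\frac{m^i}{(i!)^2}\le e^{2\sqrt m},
\]
which is absorbed into $\Delta$ because $S_{\max}=m$.

\end{document}
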